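# Fast Arithmetic Needs Superlinearly Many Neurons: Lower Bounds for Constant-Depth ReLU and Piecewise Polynomial Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Neural networks of constant depth and polynomial size can multiply, divide and sort. We show that a linear number of neurons does not suffice, even if the neurons exchange exact real numbers. The networks have binary inputs and outputs, arbitrary real weights and arbitrary connections. Their activation functions are piecewise polynomial with bounded degree and a bounded number of pieces, as are the threshold and the ReLU. At any constant depth, $O(n)$ such neurons get on average at most a fraction $1/2+o(1)$ of the $n$ low-order bits of the product of two random $n$-bit numbers right. Superlinear size is also needed to sort $n$ numbers of $4\log n$ bits, and to evaluate square roots, reciprocals or exponentials to $n$ bits. The bounds exceed linear by factors of inverse Ackermann type. For division by 3 this is the true behavior: the least depth attainable with $O(n)$ neurons is $\alpha(n)\pm O(1)$, where $\alpha$ is the inverse Ackermann function.**

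## I. Introduction

Siu and Bruck [1] showed that four layers of threshold neurons with small weights can multiply and sort. Three layers were later found to suffice [2], [3]. These constructions are motivated by the premise that an analog neuron, whatever its fan-in, may cost about as much as a logic gate. On that premise the cost of a network is its number of neurons. It is then natural to ask whether constant delay can be had at a constant cost per input bit.

For addition it can. We prove that for multiplication, division, square roots and the sorting of short numbers it cannot. This remains true when threshold neurons are replaced by ReLUs or other piecewise polynomial neurons working with infinite precision. For division by 3 we determine the delay of linear-size networks up to an additive constant. Threshold neurons with small integer weights already attain it.

The difficulty with analog neurons is that a single one can carry the entire input. Our proof therefore makes no attempt to limit the information that passes through a neuron. It records only which piece of its activation function each neuron uses. We show that in a small shallow network, for a suitable $k$, almost all of this record can be predicted while $k$ input bits are hidden, given advice of far fewer than $k$ bits. The outputs of the arithmetic functions above cannot be predicted in this way.

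## II. Feedforward Networks of Analog Neurons

Inputs are bits in $\{0,1\}$, logarithms are to base 2, and $[E]$ denotes the indicator of a condition $E$.

A *neuron of type $r$*, where $r\ge1$, computes
$$\psi\Big(w_0+\sum_i w_iz_i\Big).$$
Here the $z_i$ are inputs or values of earlier neurons, and the $w_i$ are arbitrary real numbers. The function $\psi:\mathbb R\to\mathbb R$ has at most $r$ breakpoints, and on each open interval that they determine it is a polynomial of degree at most $r$. It may be discontinuous and may vary from neuron to neuron. The threshold $[a\ge0]$ and the ReLU $\max(a,0)$ have type 1.

A *network of type $r$* is an acyclic network of such neurons. Its *depth* is the largest number of neurons on a path, and connections may skip layers. Each output bit is produced by its own threshold neuron, with no margin required.

Our lower bounds pass through a Boolean model. A *polynomial threshold circuit of degree $D$* has its inputs in layer 0. A gate in layer $\ell$ computes $[P\ge0]$, where $P$ is a real polynomial of degree at most $D$ in the nodes of layers below $\ell$. A *node* is an input or a gate. The next lemma is the usual case analysis over the pieces of an activation function (compare [4]).

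**Lemma 1** *A network of type $r$ and depth at most $d$ with $s$ neurons can be simulated by a polynomial threshold circuit with at most $d$ layers of gates, at most $2rs$ gates, and degree $D=1+r+\dots+r^{d-1}$.*

*Proof.* Consider a neuron at depth $\ell$ with weighted sum $a$. For each of its breakpoints $t$, place the gates $[a\ge t]$ and $[a\le t]$ in layer $\ell$. The indicator that $a$ equals a given breakpoint, or lies in a given open piece, is an affine function of these gates. So if $a$ is a polynomial of degree $D_\ell$ in the nodes below layer $\ell$, the value of the neuron is a polynomial of degree at most $1+rD_\ell$ in the nodes up to layer $\ell$. The lemma follows by induction from $D_1=1$. ∎

We also need some slowly growing functions. Write $F^{(t)}$ for the $t$-fold iterate of $F$, and put
$$A_1(t)=2^t,\qquad A_{j+1}(t)=A_j^{(t)}(1),$$
$$\lambda_j(n)=\min\{t\ge0:A_j(t)\ge n\},\qquad \alpha(n)=\min\{j:\lambda_j(n)\le3\}.$$
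Thus $\lambda_1(n)=\lceil\log n\rceil$ and $\lambda_2(n)=\log^*n$. In general $\lambda_{j+1}(n)$ is the number of applications of $\lambda_j$ that bring $n$ down to at most 1. Every $\lambda_j$ tends to infinity. Simple inductions show that $A_j(t)$ is nondecreasing in both arguments, that $A_j(t)\ge2^t$, and that
$$A_{j+1}(3)=A_j(4),\qquad A_{j+1}(t)\ge A_j(t+1)\quad(t\ge3).\tag{1}$$

## III. Earlier Bounds on the Size of Shallow Networks

Much is known about the number of *wires*. Parity needs polynomially superlinear wire count in threshold circuits of any constant depth [5], [6], and this extends to polynomial threshold gates [7]. Wire bounds of inverse Ackermann type hold for superconcentrators, prefix problems and good error-correcting codes [8]–[12]. None of these results gives a superlinear bound on neurons, since $O(n)$ neurons may have quadratically many wires.

For the number of *neurons*, communication arguments apply at any depth. They give bounds that are at most linear, for threshold and polynomial threshold circuits [13], [14] and for ReLU networks [15]. Kane and Williams [16] proved a bound of about $n^{3/2}$ for threshold circuits of depth two, and of depth three with a majority gate on top. Li, Reichman, Williams and Wu [17] recently extended it to depth-three sigmoid networks with polynomial weights and inverse polynomial output margin.

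Bounds for threshold gates do not carry over to analog neurons. Selecting one of $n$ bits takes $\Omega(n/\log n)$ threshold gates but only $O(\sqrt n)$ ReLUs (Koiran [18]; see [17]). We know of no earlier superlinear bound, for an explicit function of binary inputs, on the number of neurons in ReLU networks of arbitrary constant depth. Our bounds concern functions with many output bits.

Several ideas in the proofs have antecedents. Lemma 2 adapts the induction on degree that Diakonikolas et al. [19] used to bound the average sensitivity of polynomial threshold functions. The new point is that the induction survives when coordinate flips are replaced by arbitrary exchangeable perturbations, provided that each is conditioned on the earlier differences. This lets us apply it to hidden layers. Our advice plays the role of Valiant's common bits [20], and the nested scales resemble those of [8]–[10].

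## IV. Main Results

In the lower bounds below, networks have type $r$ and depth at most $d$, where $d\ge2$. With $D$ as in Lemma 1, put
$$K=\lambda_d(n)^{1/(6\cdot2^D)}.$$
For threshold and ReLU networks, $D=d$. **The lower bounds in Theorems 1–4 are asserted whenever $K\ge c$.** The constant $c$ depends only on $r$, and in Theorem 3 also on $\gamma$ or $f$. For fixed $r$ and $d$ we have $K\to\infty$, so the condition holds for all large $n$. The same bounds hold for the number of gates in polynomial threshold circuits of depth $d$ and any degree $D\ge1$.

### A. Addition and Multiplication

The carry into position $i$ of $x+y$ is the threshold function $c_i=[(x\bmod2^i)+(y\bmod 2^i)\ge2^i]$, and the sum bit is $x_i+y_i+c_i-2c_{i+1}$. So two layers and $O(n)$ neurons can add. For multiplication, a linear-size network of any constant depth does hardly better than guessing.

**Theorem 1** *Let $x,y$ be independent uniform $n$-bit numbers. For a network with at most $Kn$ neurons, the expected fraction of the $n$ low-order bits of $xy$ that it outputs correctly is at most $1/2+2/\sqrt K$. In particular, multiplication needs more than $Kn$ neurons.*

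### B. Sorting

For sorting, the size must be compared with the total number of input bits.

**Theorem 2** *Let $n$ be a power of two and $N=4n\log n$. Sorting $n$ numbers of $4\log n$ bits needs more than $KN$ neurons.*

### C. Extensions to Other Functions

Siu and Bruck also raise exponentiation, division and square roots. One statement covers these functions, and it is derived from a bound for encoding good codes.

**Theorem 3** *(a) Fix $\gamma>0$. Suppose that a network has $n$ inputs, and that some can be fixed so that at least $\gamma n$ remain free and distinct assignments to the free inputs give outputs at Hamming distance at least $\gamma n$. Then the network has more than $Kn$ neurons.*

*(b) Fix a positive, twice continuously differentiable, non-affine function $f$ on a closed interval $I\subseteq[0,1]$. Suppose that for every $n$-bit integer $x$ with $2^{-n}x\in I$, a network outputs in binary a nonnegative integer within 1 of $2^nf(2^{-n}x)$. Then it has more than $Kn$ neurons.*

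The slow growth of $K$ cannot be avoided in general, as division by a constant shows.

**Theorem 4** *Computing $\lfloor x/3\rfloor$ for $n$-bit $x$ needs more than $Kn$ neurons. On the other hand, for all $j\ge1$ and $n\ge2$ it can be done in depth $j+3$ with $O(n\lambda_j(n))$ threshold neurons whose weights are integers of magnitude $O(n)$. The implied constants are absolute. The hidden neurons may also be taken to be ReLUs.*

Since our constants do not depend on the depth, we can ask how much delay a linear budget forces.

**Corollary 5** *Fix $r$ and $K_0$. A network of type $r$ with at most $K_0$ neurons per input bit that multiplies $n$-bit numbers, or performs one of the tasks of Theorems 2–4, has depth at least $\alpha(n)-O(1)$. If $K_0$ exceeds an absolute constant, the least possible depth for division by 3 is $\alpha(n)\pm O(1)$.*

## V. Proofs

All random variables take finitely many values. We write $H$ for Shannon entropy and $h$ for the binary entropy function. We use the standard inequalities $h(p)\le2\sqrt p$ and $h(1/2+a)\le1-2a^2$.

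We also use Fano's inequality. Suppose that $Y$ has at most $M$ possible values given $W$, and that a guess of $Y$ from $W$ errs with probability $\varepsilon$. Then $H(Y\mid W)\le1+\varepsilon\log M$. If $Y$ is a bit, then $H(Y\mid W)\le h(\varepsilon)$.

### A. Sign Changes of a Polynomial

The first step bounds how often a polynomial changes sign along a sequence of perturbations. The bound depends on neither the dimension nor the distribution.

**Lemma 2** *Let $Z,Z_1,\dots,Z_J$ be jointly distributed real random vectors. Put $V_i=Z-Z_i$ and $V_{<i}=(V_1,\dots,V_{i-1})$. Suppose that for each $i$ the triples $(V_{<i},Z,Z_i)$ and $(V_{<i},Z_i,Z)$ have the same distribution. Then for every polynomial $P$ of degree at most $D$ and every nondecreasing $\phi:\mathbb R\to[-1,1]$,*
$$\frac12\sum_{i=1}^J\mathbb E\,\big|\phi(P(Z))-\phi(P(Z_i))\big|\le3J^{1-2^{-D}}.\tag{2}$$

*Proof.* We use induction on $D$. For $D=0$ the left side vanishes. Let $D\ge1$, and put $\sigma_i=\operatorname{sgn}(P(Z)-P(Z_i))$, with $\operatorname{sgn}0=0$. Exchanging $Z$ and $Z_i$ negates $\sigma_i$. Hence for every function $F$,
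$$\mathbb E[\sigma_iF(V_{<i},Z)]=\tfrac12\,\mathbb E\big[\sigma_i\big(F(V_{<i},Z)-F(V_{<i},Z_i)\big)\big].\tag{3}$$
Take $F=\phi(P(Z))$. Since $\phi$ is nondecreasing, the right side of (3) is the $i$th term of (2). The left side of (2) therefore equals
$$\mathbb E\Big[\phi(P(Z))\sum_i\sigma_i\Big]\le\Big(\mathbb E\Big(\sum_i\sigma_i\Big)^2\Big)^{1/2}.$$

For a vector $v$, the polynomial $Q_v(z)=P(z)-P(z-v)$ has degree at most $D-1$, and $\sigma_j=\operatorname{sgn}Q_{V_j}(Z)$. For $j<i$, identity (3) gives
$$\mathbb E[\sigma_i\sigma_j]\le\tfrac12\,\mathbb E\,\big|\operatorname{sgn}Q_{V_j}(Z)-\operatorname{sgn}Q_{V_j}(Z_i)\big|.$$
Fix $j$ and condition on $V_1,\dots,V_j$. Then $Q_{V_j}$ is a fixed polynomial, and $Z,Z_{j+1},\dots,Z_J$ still satisfy the hypothesis. By induction, $\sum_{i>j}\mathbb E[\sigma_i\sigma_j]\le3J^{1-2^{1-D}}$. Consequently
$$\mathbb E\Big(\sum_i\sigma_i\Big)^2\le J+6J^{2-2^{1-D}}\le9J^{2-2^{1-D}},$$
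which proves (2). ∎

### B. Predicting a Small Circuit

Fix a polynomial threshold circuit of degree $D\ge1$ with at most $m$ nodes. Let $Z^\ell(x)$ be the vector of values of the nodes in layers $0,\dots,\ell$ on input $x$. Fix a random input $X$ with any distribution. For each $k$, fix a set $S_k$ of at most $k$ input positions, and let $X^{-k}$ be the part of $X$ outside $S_k$.

*Advice* is any random variable $C$ jointly distributed with $X$. The *$(C,k)$-copy* of $X$ is a fresh sample $X'$ from the conditional distribution of $X$ given $(C,X^{-k})$. It agrees with $X$ outside $S_k$, and $(C,X,X')$ has the same distribution as $(C,X',X)$.

Put $e=5\cdot2^D$, and for integers $u\ge4$ define
$$B_0(u)=u^6,\qquad B_{\ell+1}(u)=B_\ell^{(u^e)}(u).$$
These functions are increasing, and $B_\ell(u)\ge u$.

The next lemma proceeds layer by layer. If a perturbation changes few nodes in the lower layers, its difference vector has little entropy. We can then add that vector to the advice and perturb again on a larger scale. Repeating this produces a sequence to which Lemma 2 applies.

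**Lemma 3** *Let $u\ge4$ and $m\ge B_\ell(u)$, and let $E$ be advice with $H(E)\le m/B_\ell(u)$. Then there are an integer $k$ and advice $C$ that determines $E$ such that*
$$\frac{um}{B_\ell(u)}\le k\le\frac m{u^4},\qquad H(C)\le\frac ku,$$
*and, for the $(C,k)$-copy $X'$, the expected Hamming distance between $Z^\ell(X)$ and $Z^\ell(X')$ is at most $m/u^4$.*

*Proof.* For $\ell=0$ take $C=E$ and $k=\lfloor m/u^4\rfloor$. Then $k\ge m/u^5$, which gives the two required inequalities, and at most $k$ inputs change.

Assume the lemma for $\ell$, and let $u,E$ satisfy its hypotheses for $\ell+1$. Put $J=u^e$ and $u_j=B_\ell^{(J-j)}(u)$. Thus $u_0=B_{\ell+1}(u)$, $u_J=u$ and $u_{j-1}=B_\ell(u_j)$. Starting from $E_0=E$, we construct advice $E_j$ with $H(E_j)\le m/u_j$ for $j=1,\dots,J$.

In round $j$, apply the induction hypothesis to $u_j$ and $E_{j-1}$, obtaining $k_j$ and $C_j$. Enlarge the probability space by sampling $C_j$ from its conditional distribution given $(X,E_{j-1})$, and then sampling the $(C_j,k_j)$-copy $X_j$. Put
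$$V_j=Z^\ell(X)-Z^\ell(X_j),\qquad E_j=(C_j,V_j).$$
Let $q_i$ be the probability that coordinate $i$ of $V_j$ is nonzero, so that $\sum_iq_i\le m/u_j^4$. This coordinate lies in $\{0,\pm1\}$ and has entropy at most $h(q_i)+q_i\le3\sqrt{q_i}$. By the Cauchy–Schwarz inequality, $H(V_j)\le3m/u_j^2$. Therefore
$$H(E_j)\le m/u_j^5+3m/u_j^2\le m/u_j,$$
and the construction continues.

The advice $C_j$ determines $E,V_1,\dots,V_{j-1}$. So $Z=Z^\ell(X)$ and $Z_j=Z^\ell(X_j)$ satisfy the hypothesis of Lemma 2. Every node in layers $0,\dots,\ell+1$ has the form $[P(Z^\ell)\ge0]$ with $\deg P\le D$. Apply Lemma 2 with $\phi(a)=2[a\ge0]-1$. The probability that the node differs on $X$ and $X_j$, averaged over $j$, is at most
$$3J^{-2^{-D}}=3u^{-5}\le u^{-4}.$$
Hence for some $j$ the expected distance between $Z^{\ell+1}(X)$ and $Z^{\ell+1}(X_j)$ is at most $m/u^4$. Take $C=C_j$ and $k=k_j$. The remaining inequalities follow from $u_j\ge u$ and $B_\ell(u_j)\le B_{\ell+1}(u)$. ∎

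We now obtain the statement from which all our lower bounds follow.

**Theorem 6** *Let $d\ge2$, $D\ge1$ and $u\ge4$ be integers, and put $T=A_d(u^{e+1})$. Suppose that a polynomial threshold circuit of degree $D$ and depth at most $d$ has $N\ge T$ inputs and at most $u^2N$ nodes. For every random input $X$ and every choice of the sets $S_k$, there are $k$ and advice $C$ with*
$$u^3N/T\le k\le N/u^2,\qquad H(C)\le k/u,$$
*such that the values of all nodes can be guessed from $W=(C,X^{-k})$ with at most $N/u^2$ wrong guesses in expectation.*

*Proof.* We first check that $B_d(u)\le T$. For an integer $v\ge4$ write $w=v^{e+1}$. Since $v^e\le w/4$,
$$B_1(v)^{e+1}=w^{6^{v^e}}\le2^{2^w}.$$
Also $w\le2^{v^e}\le A_j(v^e)$ for every $j$. Iterating the first bound gives
$$B_2(v)^{e+1}\le A_1^{(2v^e)}(w)\le A_2(3v^e)\le A_2(w).$$
Likewise, if $B_\ell(v)^{e+1}\le A_\ell(v^{e+1})$ for all $v\ge4$, then
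$$B_{\ell+1}(v)^{e+1}\le A_\ell^{(v^e)}(w)\le A_{\ell+1}(2v^e)\le A_{\ell+1}(w).$$
So $B_d(u)\le T$ by induction.

Apply Lemma 3 with $\ell=d$, $m=u^2N$ and constant $E$. Guess for each node its more likely value given $W$. If the node equals 1 with conditional probability $p$, the guess errs with probability $\min(p,1-p)\le2p(1-p)$. The last expression is the conditional probability that the node differs on $X$ and its copy. Summing over the nodes finishes the proof. ∎

### C. The Lower Bounds

In each proof we suppose that a network has $N\ge n$ inputs and at most $KN$ neurons. Put $u=\lfloor K\rfloor$, which is as large as we please by the choice of $c$. By Lemma 1 we obtain a circuit with at most $u^2N$ nodes.

Since $e+2\le6\cdot2^D$, we have $u^{e+1}\le\lambda_d(n)/u\le\lambda_d(n)-3$. Moreover $A_d(\lambda_d(n)-1)<n$, and $A_d(t+1)\ge2^{A_d(t)}$ because $d\ge2$. It follows that $T<\log\log n$.

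So Theorem 6 applies once we specify $X$ and the sets $S_k$ for $k\le N/u^2$. It gives $k\ge u^3N/\log\log n\ge u^3$. For every random variable $Y$ we have
$$H(Y\mid W)\ge H(Y\mid X^{-k})-k/u.\tag{4}$$

*Proof of Theorem 1.* Let $N=2n$ and $X=(x,y)$, and let $S_k$ consist of the $k$ lowest bits of $x$. For $k\le j\le n-k$, let $Y$ be the window formed by bits $j,\dots,j+k-1$ of $xy$.

We use the collision estimate of multiplicative hashing [21]. Obtain $x'$ from $x$ by redrawing the $k$ lowest bits uniformly. Suppose that $x-x'$ is an odd multiple of $2^\nu$, so that $\nu<k$. Then $(x-x')y$ is uniform on the multiples of $2^\nu$ modulo $2^{j+k}$. The windows of $xy$ and $x'y$ can agree only if this residue lies in $(-2^j,2^j)$, which has probability at most $2^{1-k}$. Including the case $x=x'$, the windows agree with probability at most $2^{2-k}$.

Entropy is at least minus the logarithm of the collision probability. By Jensen's inequality, $H(Y\mid X^{-k})\ge k-2$, and so (4) gives $H(Y\mid W)\ge k(1-2/u)$.

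Suppose that the guess for the $i$th output in the window equals the true product bit with probability $1/2+a_i$. Then $H(Y\mid W)\le\sum_i(1-2a_i^2)$, so the mean of the $a_i$ is at most $u^{-1/2}$.

The windows with $j=k,2k,\dots$ cover all but at most $2k\le4n/u^2$ of the $n$ positions. The outputs of the network differ from the guesses in at most $2n/u^2$ places in expectation. The expected fraction of correct outputs is therefore at most $1/2+u^{-1/2}+6/u^2\le1/2+2/\sqrt K$. ∎

*Proof of Theorem 2.* Let $n=2^t$. A Hamming ball of radius $t/2$ in $\{0,1\}^{3t}$ has at most $2^{3t\,h(1/6)}<2^{2t}$ points. So we can greedily choose words $c_0,\dots,c_{n-1}$ of length $3t$ at pairwise distance at least $t/2$.

Let $\pi$ be a uniform permutation of $\{0,\dots,n-1\}$. The $j$th input number consists of the $t$ bits of $\pi(j)$ followed by $c_j$. The $i$th output number then ends in $c_{\pi^{-1}(i)}$. Let $S_k$ consist of the $b=\lfloor k/n\rfloor$ lowest bits of every $\pi(j)$. For the $k$ given by Theorem 6 we have $8\le b\le t$.

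Given $X^{-k}$, we know which numbers land in each group of $2^b$ consecutive output positions. Their orders within the groups are uniform and independent. Since $\log(2^b!)\ge2^b(b-2)$, inequality (4) gives
$$H(\pi\mid W)\ge n(b-2)-n(b+1)/u.$$
Estimate $\pi^{-1}(i)$ by decoding the last $3t$ guessed bits of output $i$ to a nearest word, and let $\varepsilon_i$ be the probability of error. Fano's inequality gives $H(\pi\mid W)\le\sum_i(1+\varepsilon_ib)$. As $b\ge8$, it follows that $\sum_i\varepsilon_i\ge n/2$.

Each decoding error requires at least $t/4$ wrong guesses in that output number. So the expected number of wrong guesses is at least $nt/8=N/32>N/u^2$, a contradiction. ∎

*Proof of Theorem 3.* (a) Let $X$ be uniform on the free inputs, and let $S_k$ be any $k$ of them. By Markov's inequality, fewer than $\gamma n/2$ guesses are wrong except with probability $2/(\gamma u^2)$. In that case the guessed output identifies $X$. Fano's inequality gives $H(X\mid W)\le1+2k/(\gamma u^2)$, whereas (4) gives $H(X\mid W)\ge k-k/u$. These are incompatible for large $u$.

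(b) Choose a closed interval in the interior of $I$ on which $|f''|\ge\beta>0$. Put $t=\lfloor n/8\rfloor$, and let $\xi$ range over the $\Omega(2^{3t})$ multiples of $2^{-3t}$ in that interval. Consider the inputs
$$x=2^n\xi+2^{3t}w,\qquad0\le w<2^t.$$
For fixed $\xi$, these have $t$ free bits and all other bits fixed. Since $8t\le n$, Taylor's formula shows that the output is
$$y(w)=2^nf(\xi)+\theta w+O(1),\qquad\theta=2^{3t}f'(\xi).$$
The slopes $\theta$ for different $\xi$ are at least $\beta$ apart.

Suppose that $w\ne w'$ and that $y(w),y(w')$ differ in fewer than $\gamma n$ bits. Then $\theta(w-w')$ is within $O(1)$ of a signed sum of fewer than $\gamma n$ distinct powers of two, with exponents between $0$ and $n+O(1)$. For a small absolute constant $\gamma>0$ and large $n$, there are at most $2^t$ such sums.

There are fewer than $2^{t+1}$ differences $w-w'$. Each sum and nonzero difference together exclude $O(1)$ values of $\xi$. Only $O(2^{2t})$ values are excluded in all, so some $\xi$ remains. Part (a) applies to it. ∎

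*Proof of the lower bound in Theorem 4.* Number the input bits $x_1,\dots,x_n$ and the quotient bits $y_1,\dots,y_n$ from the most significant end. Let $\rho_i$ be the remainder of the binary number $x_1\cdots x_i$ modulo 3, with $\rho_0=0$. Long division gives
$$y_i=[2\rho_{i-1}+x_i\ge3],\qquad2y_i+y_{i+1}=\Big\lfloor\frac{4\rho_{i-1}+2x_i+x_{i+1}}3\Big\rfloor.\tag{5}$$
In particular, $y_i,y_{i+1},x_i,x_{i+1}$ determine $\rho_{i-1}$.

Let $X$ be uniform. Take $k$ consecutive blocks of $b=\lfloor n/k\rfloor\ge u^2$ positions, and let $S_k$ contain the first position of each. Fix an offset $o$ with $2\le o<b$, and consider the $2k$ quotient bits at offsets $o$ and $o+1$ in the blocks.

Together with $X^{-k}$, these bits determine the remainder just before offset $o$ in each block. Changing the first bit of a block changes that remainder. So the $k$ hidden bits can be recovered one after another. By (4), the $2k$ quotient bits have entropy at least $k/2$ given $W$.

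Since $h(p)\le2\sqrt p$, the mean error probability of their guesses is at least $1/64$. They thus contribute at least $k/32$ wrong guesses in expectation. The offsets $o=2,4,\dots$ give at least $b/4$ disjoint sets of this kind. The total is at least $kb/128\ge n/256>n/u^2$, a contradiction. ∎

### D. The Network for Division by 3

The construction combines the square-root method for counting modulo a constant [22] with the prefix recursion of Chandra, Fortune and Lipton [9].

*Proof of the upper bound in Theorem 4.* Pad $n$ to a power of two, which increases $\lambda_j(n)$ by at most 1. Give position $i$ the value $x_i$ if $i$ is even and $2x_i$ if $i$ is odd. The *residue* of an interval is the sum of its values modulo 3. Then $\rho_i$ is congruent to $(-1)^i$ times the residue of $[1,i]$.

Call an interval *resolved at depth $\ell$* if the indicators of its three possible residues are integer affine combinations of neurons of depth at most $\ell$. By (5), it suffices to resolve all prefixes at depth $j+2$.

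Every integer-valued function of an integer $z\in[0,R]$ is an integer affine combination of the $R$ thresholds $[z\ge a]$, $1\le a\le R$. This has two consequences.

First, an interval that is a disjoint union of $t$ intervals resolved at depth $\ell$ can be resolved at depth $\ell+1$ with $2t$ more neurons.

Second, an interval of length $L$ can be resolved at depth 2 with $O(\sqrt L)$ neurons. Let $z$ be its sum and $q=\lceil\sqrt L\rceil$. Thresholds at the multiples of $3q$ express $z\bmod3q$ as an affine function of inputs and first-layer neurons, and $3q$ further thresholds give the residue.

We begin by resolving all dyadic intervals in this way. The cost is $\sum_L(n/L)\,O(\sqrt L)=O(n)$, where $L$ runs over powers of two.

We claim the following for every $j\ge1$. *If a dyadic interval is cut into $M\ge2$ equal dyadic parts, its $M$ prefixes made of whole parts can be resolved at depth $j+2$ with at most $42M\lambda_j(M)$ more neurons.*

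For $j=1$, each such prefix is a union of at most $\log M$ dyadic intervals, and the claim follows.

To pass from $j$ to $j+1$, put $M_0=M$. As long as $M_i>2^{12}$, let $M_{i+1}$ be the least power of two that is at least $6\lambda_j(M_i)$. Then
$$2\le M_{i+1}<12\lambda_j(M_i)\le12\log M_i<M_i.$$
Let $M_p$ be the last term. If $M_{i+2}$ exists, then $t=\lambda_j(M_i)$ exceeds $2^{12}/12$, and so $M_{i+2}<12\log(12t)\le t$. Two steps thus achieve at least one application of $\lambda_j$, whence $p\le2\lambda_{j+1}(M)$.

For each $i<p$, cut the interval into blocks of $M_i$ parts, and each block into sub-blocks of $M_{i+1}$ parts. Apply the induction hypothesis to the sub-blocks of each block. The cost per block is at most $42(M_i/M_{i+1})\lambda_j(M_i)\le7M_i$, so the cost for each $i$ is at most $7M$.

Every required prefix is now a disjoint union of at most $p$ intervals just resolved and at most 12 dyadic intervals. One more layer resolves them all. The total cost is at most
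$$7Mp+2M(p+12)\le42M\lambda_{j+1}(M).$$
This proves the claim, and $M=n$ gives the network. All weights used are integers of magnitude $O(n)$. Finally, for integers $z,a$ we have $[z\ge a]=\max(z-a+1,0)-\max(z-a,0)$, so two ReLUs can replace each hidden neuron. ∎

*Proof of Corollary 5.* Let the depth be at most $d$, where $d\ge2$. The lower bounds imply $K\le K_1$ for a constant $K_1$ independent of $n$ and $d$. Since $D\le(r+1)^d$, this bounds $\lambda_d(n)$ by a triple exponential in $d$. By (1), for a suitable constant $a\ge1$ and all $d$,
$$\lambda_d(n)\le A_2(d+a+1)\le A_{d+a}(3).$$
Therefore
$$n\le A_{d+a-1}(A_{d+a}(3))=A_{d+a}(4)=A_{d+a+1}(3),$$
so $\alpha(n)\le d+a+1$. For the matching upper bound, take $j=\alpha(n)$ in Theorem 4. ∎

## VI. Conclusion

With piecewise polynomial neurons of bounded type, addition can be done with constant delay at linear cost. Multiplication, division, square roots and the sorting of short numbers cannot, whatever the weights and the wiring. For division by 3 at linear cost, exact real arithmetic inside the network saves at most a constant number of layers over the small-weight threshold neurons of [1].

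Several questions remain open. We do not know whether the bound for multiplication is close to tight. Our method needs many output bits, since a single output could be supplied as advice. For a similar reason it says nothing about sorting $n$ numbers of $n$ bits, where the sorting permutation is short compared with the input. It also does not cover the exact logistic sigmoid, for which taking differences lowers no degree.

## References

[1] K.-Y. Siu and J. Bruck. Fast arithmetic computing with neural networks. *Proc. IEEE TENCON*, 1990.

[2] K.-Y. Siu, J. Bruck, T. Kailath, and T. Hofmeister. Depth efficient neural networks for division and related problems. *IEEE Trans. Inform. Theory*, 39, 1993.

[3] K.-Y. Siu and V. Roychowdhury. On optimal depth threshold circuits for multiplication and related problems. *SIAM J. Discrete Math.*, 7, 1994.

[4] W. Maass. Bounds for the computational power and learning complexity of analog neural nets. *SIAM J. Comput.*, 26, 1997.

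[5] R. Impagliazzo, R. Paturi, and M. Saks. Size-depth tradeoffs for threshold circuits. *SIAM J. Comput.*, 26, 1997.

[6] H. Zhou and J. Li. ScaleShift: Base-two wire lower bounds for threshold circuits. arXiv:2612.00239, 2026.

[7] V. Kabanets, D. Kane, and Z. Lu. A polynomial restriction lemma with applications. *ACM Symp. Theory of Computing*, 2017.

[8] D. Dolev, C. Dwork, N. Pippenger, and A. Wigderson. Superconcentrators, generalizers and generalized connectors with limited depth. *ACM Symp. Theory of Computing*, 1983.

[9] A. Chandra, S. Fortune, and R. Lipton. Unbounded fan-in circuits and associative functions. *J. Comput. System Sci.*, 30, 1985; and Lower bounds for constant depth circuits for prefix problems. *ICALP*, 1983.

[10] P. Pudlák. Communication in bounded depth circuits. *Combinatorica*, 14, 1994.

[11] A. Gál, K. A. Hansen, M. Koucký, P. Pudlák, and E. Viola. Tight bounds on computing error-correcting codes by bounded-depth circuits with arbitrary gates. *IEEE Trans. Inform. Theory*, 59, 2013.

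[12] A. Drucker and Y. Li. On the minimum depth of circuits with linear number of wires encoding good codes. arXiv:2402.00378, 2024.

[13] V. Roychowdhury, A. Orlitsky, and K.-Y. Siu. Lower bounds on threshold and related circuits via communication complexity. *IEEE Trans. Inform. Theory*, 40, 1994.

[14] N. Nisan. The communication complexity of threshold gates. In *Combinatorics, Paul Erdős is Eighty*, vol. 1, 1993.

[15] G. Vardi, D. Reichman, T. Pitassi, and O. Shamir. Size and depth separation in approximating benign functions with neural networks. *Conf. on Learning Theory*, 2021.

[16] D. Kane and R. Williams. Super-linear gate and super-quadratic wire lower bounds for depth-two and depth-three threshold circuits. *ACM Symp. Theory of Computing*, 2016.

[17] J. Li, D. Reichman, R. Williams, and T. Wu. New gate, weight and wire complexity bounds for sigmoid neural networks. arXiv:2611.21910, 2026.

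[18] P. Koiran. VC dimension in circuit complexity. *IEEE Conf. on Computational Complexity*, 1996.

[19] I. Diakonikolas, P. Harsha, A. Klivans, R. Meka, P. Raghavendra, R. Servedio, and L.-Y. Tan. Bounding the average sensitivity and noise sensitivity of polynomial threshold functions. *ACM Symp. Theory of Computing*, 2010.

[20] L. Valiant. Graph-theoretic arguments in low-level complexity. *Math. Foundations of Computer Science*, 1977.

[21] M. Dietzfelbinger, T. Hagerup, J. Katajainen, and M. Penttonen. A reliable randomized algorithm for the closest-pair problem. *J. Algorithms*, 25, 1997.

[22] K.-Y. Siu, V. Roychowdhury, and T. Kailath. Depth-size tradeoffs for neural computation. *IEEE Trans. Computers*, 40, 1991.
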